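# LOWER-C² FUNCTIONS AND HYPOMONOTONICITY: A PROOF BY ONE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar proved that four properties of a locally Lipschitzian function on $\mathbb R^n$ are equivalent: being lower-$C^2$, having a strictly hypomonotone Clarke subdifferential, being locally a convex function minus a convex quadratic, and being locally the maximum of a continuous, compactly indexed family of quadratics. This paper proves the whole theorem in one cycle of four short implications, using only Clarke's definitions, the Hahn–Banach theorem and elementary analysis. The main step passes directly from hypomonotonicity to the family of quadratics by a single minimization over a ball.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be *locally Lipschitzian*, so that near each point it satisfies $|f(x)-f(z)|\le\lambda|x-z|$ for some $\lambda\ge0$. Following Clarke (1975), put

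$$f^\circ(x;v)=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+tv)-f(u)}{t},\tag{1.1}$$

$$\partial f(x)=\{y\in\mathbb R^n\mid y\cdot v\le f^\circ(x;v)\text{ for all }v\}.\tag{1.2}$$

The function $f^\circ(x;\cdot)$ is finite and positively homogeneous. It is also subadditive, as one sees by splitting the increment from $u$ to $u+tv+tv'$ at $u+tv$. By the Hahn–Banach theorem, such a function is the pointwise maximum of the linear functions below it. Thus $\partial f(x)$ is nonempty and

$$f^\circ(x;v)=\max\{y\cdot v\mid y\in\partial f(x)\}.\tag{1.3}$$

Taking $v=y$ in (1.2) shows also that

$$|y|\le\lambda\quad\text{if }y\in\partial f(x)\text{ and }\lambda\text{ is a Lipschitz constant for }f\text{ near }x.\tag{1.4}$$

These are all the facts about subgradients that the proof will require.

A function $f$ is *lower-$C^k$*, where $1\le k\le\infty$, if every point has an open neighborhood $X$ on which

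$$f(x)=\max_{s\in S}F(x,s).\tag{1.5}$$

Here $S$ is a compact topological space, and $F$ and its partial derivatives in $x$ through order $k$ exist and are jointly continuous on $X\times S$.

The multifunction $\partial f$ is *strictly hypomonotone* if every point $\bar x$ has a neighborhood $X$ and a constant $\rho\ge0$ such that

$$(y-w)\cdot(x-z)\ge-\rho|x-z|^2\quad\text{for }x,z\in X,\ y\in\partial f(x),\ w\in\partial f(z).\tag{1.6}$$

This restates the original definition, which asks that $(y-w)\cdot(x-z)/|x-z|^2$ have lower limit greater than $-\infty$ as distinct points $x,z$ tend to $\bar x$.

Theorem 6 of Rockafellar (1981), stated in §2, connects these notions. Its original proof rests on a preliminary theorem about convex functions. That theorem draws on conjugate duality and on the characterization of submonotone subdifferentials by Spingarn (1981). Later treatments and extensions include Vial (1983), Clarke, Stern and Wolenski (1995), Rockafellar and Wets (1998, 10.33, 12.17 and 12.28), and Daniilidis and Malick (2005).

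The shortest route that we know in the literature uses four results of nonsmooth analysis beyond (1.3) and (1.4), all found in Clarke (1983, Chapter 2). The mean value theorem of Lebourg (1975) turns (1.6) into a quadratic lower estimate for $f$ at each point. Closedness of the graph of $\partial f$ makes the family of these estimates compact. In the other direction, the sum rule and the agreement of Clarke's subgradients with those of convex analysis lead from convexity back to (1.6). The last three results are used in this way, for instance, in the recent work of Atenas et al. (2026, Theorem 3.1), which has the lower estimate in place of (1.6).

The proof below needs none of the four and has no preliminary lemma. We fix a concave paraboloid with axis through $s$ and raise it until it touches the graph of $f$ over a closed ball. Hypomonotonicity shows that a suitable choice of $s$ puts the contact at any prescribed point. This one construction replaces both the mean value theorem and the closedness of the graph: the paraboloids lie below $f$ by definition, and their index $s$ ranges over a ball. The other two results are replaced by one inequality between difference quotients.

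The ingredients have a history. The height of the paraboloid is the envelope of Moreau (1965), and the supremum of such paraboloids is the proximal hull (Rockafellar and Wets 1998, 1.44; compare Lasry and Lions 1986). Our choice of $s$ is the parametrization of Minty (1962). The closest earlier arguments are those that use monotonicity to identify a proximal point, as in Poliquin (1990), Poliquin and Rockafellar (1996), and Rockafellar and Wets (1998, 12.17). Ivanov and Zlateva (2019) likewise avoid mean value theorems, using barrier functions and Ekeland's principle. These works treat lower semicontinuous functions, a harder setting than ours, and they proceed through a subgradient optimality condition. We instead test the minimizer in just one direction, toward the prescribed point, as is done with Minty variational inequalities (Crespi, Ginchev and Rocca 2004; Jules and Lassonde 2014). That direction is always feasible, so nothing has to be done to keep the minimizer off the boundary.

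What is offered here is the direct proof obtained by combining these ideas. The two easy implications (a) ⇒ (c) and (d) ⇒ (a) are essentially Rockafellar's, and the corollaries are known.

## 2. LOWER-C² FUNCTIONS AND SUPPORTING PARABOLOIDS

By a *quadratic* we mean a polynomial of degree at most two.

**THEOREM** (Rockafellar 1981). *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian. Then each of these conditions implies the others:*

(a) *$f$ is lower-$C^2$;*

(b) *$\partial f$ is strictly hypomonotone;*

(c) *each $\bar x\in\mathbb R^n$ has a convex neighborhood $X$ on which $f=g-h$, where $g$ is convex and $h$ is a convex quadratic;*

(d) *each $\bar x\in\mathbb R^n$ has a neighborhood $X$ on which (1.5) holds for a compact topological space $S$ and a function $F(x,s)$ that is quadratic in $x$ and continuous in $s$.*

**Proof.** We follow the cycle (b) ⇒ (d) ⇒ (a) ⇒ (c) ⇒ (b).

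**(b) ⇒ (d).** Take a closed ball $X$ about $\bar x$ such that (1.6) holds on $X$ and $f$ has Lipschitz constant $\lambda$ on a neighborhood of $X$. Fix $r>\rho$, and let $S$ be the concentric closed ball whose radius is larger by $\lambda/r$. For $s\in S$ define

$$e(s)=\min_{z\in X}\Big\{f(z)+\frac r2|z-s|^2\Big\},\qquad F(x,s)=e(s)-\frac r2|x-s|^2.\tag{2.1}$$

The expression in braces is uniformly continuous on the compact set $X\times S$, so the minimum is attained and $e$ is continuous. Hence $F$ is quadratic in $x$ and continuous in $s$. For $x\in X$ we have $F(x,s)\le f(x)$, with equality exactly when $x$ attains the minimum in (2.1). It remains to show that every $x\in X$ does so for some $s\in S$.

Choose $y\in\partial f(x)$ and put $s=x+y/r$, which lies in $S$ by (1.4). Let $z$ attain the minimum for this $s$, and put $v=x-z$. For $0<t\le1$ the point $z+tv$ lies in $X$, so minimality gives

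$$\frac{f(z+tv)-f(z)}{t}\ \ge\ \frac{r}{2t}\big(|z-s|^2-|z+tv-s|^2\big)\ =\ r(s-z)\cdot v-\frac{rt}{2}|v|^2.$$

Since $r(s-z)=y+rv$, letting $t\downarrow0$ yields

$$f^\circ(z;v)\ge y\cdot v+r|v|^2.\tag{2.2}$$

On the other hand, (1.6) says that $w\cdot v\le y\cdot v+\rho|v|^2$ for every $w\in\partial f(z)$. By (1.3),

$$f^\circ(z;v)\le y\cdot v+\rho|v|^2.\tag{2.3}$$

As $r>\rho$, these two inequalities force $v=0$. Thus $x=z$ attains the minimum.

**(d) ⇒ (a).** A quadratic that vanishes on the neighborhood $X$ is zero. The evaluations at points of $X$ therefore span the dual of the finite-dimensional space of quadratics. In particular, each coefficient of $F(\cdot,s)$ is a fixed linear combination of finitely many values $F(x_j,s)$ with $x_j\in X$, and so is continuous in $s$. Hence $F$ and its partial derivatives in $x$ of all orders are jointly continuous. Restricting to the interior of $X$, we see that $f$ is lower-$C^\infty$, and in particular lower-$C^2$.

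**(a) ⇒ (c).** Let $X$ be a closed ball about $\bar x$ inside an open set on which $f$ has a lower-$C^2$ representation (1.5). The Hessians $\nabla_x^2F(x,s)$ are continuous on the compact space $X\times S$, so their operator norms have a bound $\rho$. Put $h(x)=(\rho/2)|x|^2$. Each function $F(\cdot,s)+h$ has a positive semidefinite Hessian on $X$ and is therefore convex there. So is the maximum of these functions, which is $g=f+h$.

**(c) ⇒ (b).** Replace $X$ by its interior, and let $\rho\ge0$ be the largest eigenvalue of the Hessian of $h$. Then $(\rho/2)|\cdot|^2-h$ is convex. Adding $g$ shows that $f+(\rho/2)|\cdot|^2$ is convex on $X$. For $u,u+v\in X$ and $0<t\le1$, this convexity and the identity

$$(1-t)|u|^2+t|u+v|^2-|u+tv|^2=t(1-t)|v|^2$$

give

$$\frac{f(u+tv)-f(u)}{t}\le f(u+v)-f(u)+\frac\rho2(1-t)|v|^2.\tag{2.4}$$

Given $x,z\in X$, take $v=z-x$ and let $u\to x$, $t\downarrow0$. Because $X$ is open and $f$ is continuous, every $y\in\partial f(x)$ satisfies

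$$y\cdot(z-x)\le f^\circ(x;z-x)\le f(z)-f(x)+\frac\rho2|z-x|^2.\tag{2.5}$$

Write the same inequality with $x$ and $z$ interchanged and with $w\in\partial f(z)$ in place of $y$. The sum of the two is (1.6). □

**COROLLARY 1.** *For functions $f:\mathbb R^n\to\mathbb R$, the lower-$C^k$ property is the same for all $k$ with $2\le k\le\infty$.*

**Proof.** Each of these properties implies that $f$ is lower-$C^2$. In a lower-$C^2$ representation, $\nabla_xF$ is bounded on the product of a small closed ball with $S$. The functions $F(\cdot,s)$ then share a Lipschitz constant on that ball, and their maximum $f$ inherits it. The theorem now gives (d), from which we deduced that $f$ is lower-$C^\infty$. □

## 3. CONVEXITY AND MONOTONICITY

The original proof takes as an input the equivalence between convexity of $f$ and monotonicity of $\partial f$. Here that equivalence comes out as a consequence, because the argument loses nothing in the constant $\rho$.

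**COROLLARY 2.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian, let $U\subset\mathbb R^n$ be open and convex, and let $\rho\ge0$. Then (1.6) holds on $U$ if and only if $f+(\rho/2)|\cdot|^2$ is convex on $U$. In particular ($\rho=0$), $\partial f$ is monotone on $U$ if and only if $f$ is convex on $U$.*

**Proof.** Convexity gives (1.6) through (2.4) and (2.5). Conversely, assume (1.6) on $U$, let $X$ be a closed segment in $U$, and fix $r>\rho$. Define $F$ by (2.1) for all $s\in\mathbb R^n$. The argument leading to (2.2) and (2.3) applies to any compact convex set on which (1.6) holds, so $f(x)=\max_{s\in\mathbb R^n}F(x,s)$ on $X$. Each function $F(\cdot,s)+(r/2)|\cdot|^2$ is affine, and hence $f+(r/2)|\cdot|^2$ is convex on $X$. Now let $r\downarrow\rho$. □
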